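# A Primal-Relaxed Dual Algorithm with the Optimal Iteration Exponent d/2 for Smooth Tame Nonconvex NLPs with d Complicating Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex programs are considered that become convex in $x$ once $d$ complicating variables $y$ are fixed, and whose constraints may couple $x$ and $y$. For biconvex problems with bounded multipliers, the GOP algorithm of Floudas and Visweswaran is known to terminate finitely. In this paper its Lagrangian cuts are replaced by cuts along which the multipliers vary with $y$. Suppose that the data have Lipschitz gradients in $y$ and are tame, that is, definable in an o-minimal structure, as polynomial data are. The new algorithm then finds an $\epsilon$-feasible, $\epsilon$-optimal point, or proves infeasibility, in $O(\epsilon^{-d/2})$ iterations. No constraint qualification is needed. Each iteration solves $O(\log(1/\epsilon))$ convex programs in $x$ and one relaxed dual problem in $d+1$ variables. The constants depend on the problem, and the work inside the relaxed dual is not counted. With bounded multipliers, an exactly feasible point is obtained at the same rate. For $\alpha$-Hölder gradients the exponent is $d/(1+\alpha)$. These exponents are optimal among deterministic oracle algorithms, and without tameness no exponent below $d$ holds in all dimensions of $x$.

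**Keywords:** Global Optimization, Primal-Dual Decomposition, Iteration Complexity, o-minimal Structures.

## 1 Introduction

Many nonconvex design models, such as pooling and blending problems, become convex when a few of their variables are fixed. Decomposition methods search over these $d$ complicating variables $y$ and leave the remaining variables $x$ to a convex solver. A natural measure of their cost is the number of convex programs solved.

Floudas and Visweswaran (1990, 1993) developed the GOP algorithm from the decomposition of Geoffrion (1972). Their main theorem gives finite $\epsilon$-convergence to a global optimum of a biconvex problem, provided that the primal multipliers exist for every $y$ and are locally uniformly bounded. The proof is by compactness and gives no rate. The related results can be grouped as follows:

(i) Convergence theorems for wider classes of problems and for Lagrangian branch and bound (e.g. Liu and Floudas, 1995; Ben-Tal *et al*, 1994; Dür, 2001).

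(ii) Bounds of order $\epsilon^{-d}$. Zhang and Sun (2022) prove such a bound for generalized conjugacy cuts under an exact penalty assumption, and show that it is sharp for their method. Kannan and Barton (2018) show that bounds obtained by branching on $y$ alone can be of first order only.

(iii) Bounds of order $\epsilon^{-d/2}$ for special structures. Vavasis (1992) treats linearly constrained quadratic programs with $d$ negative eigenvalues. Giesen *et al* (2012) treat problems that depend concavely on one parameter, and Blechschmidt *et al* (2015) study solution tracking for several parameters.

(iv) Exact algebraic methods (e.g. Renegar, 1992). These need explicit polynomials and do not proceed through convex subproblems.

To the author's knowledge, the exponent $d/2$ has not been obtained for general smooth coupling constraints, even with polynomial data and bounded multipliers.

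In this paper that exponent is proved for all tame problems that are convex in $x$ and have Lipschitz gradients in $y$, with no assumption on the multipliers. These hypotheses hold for all the bilinear, quadratic and polynomial classes to which Floudas and Visweswaran apply their theorem. The cuts have to be changed, because the original ones can need order $\epsilon^{-d}$ iterations on a bilinear problem.

The proof rests on the parametrization theorem of Yomdin (1987) and Gromov (1987), in the uniform form of Pila and Wilkie (2006). The algorithm never computes a parametrization. It finds suitable cuts by rounding a symmetric convex set.

Section 2 states the problem and section 3 gives a motivating example. Sections 4 and 5 develop the duality theory and the properties of the new cuts. The algorithm is stated in section 6 and analyzed in section 7. Section 8 proves the lower bounds. The longer proofs of properties are in Appendix A, and three lemmas are in Appendix B.

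## 2 Problem Statement

The problem is

$$
f^*=\min\{f(x,y):\ g_j(x,y)\le 0,\ j=1,\dots,m,\ \ x\in X,\ y\in Y\},\tag{1}
$$

where $X\subset\mathbb R^n$ and $Y\subset\mathbb R^d$ are nonempty compact convex sets, $d\ge1$ and $m\ge0$. If (1) is infeasible, then $f^*=+\infty$. An equality that is affine in $x$ is written as two inequalities. Put $g_0=f$, and let $|\cdot|$ be the Euclidean norm.

*Conditions (C)*

**(C1)** Each $g_j$, $0\le j\le m$, is continuous on $X\times Y$ and convex in $x$.

**(C2)** Each $g_j$ is differentiable in $y$, and $Y\subset[0,1]^d$. For some $\alpha\in(0,1]$ and all $x\in X$, $y,y'\in Y$,

$$
|g_j|\le1,\qquad |\nabla_yg_j|\le1,\qquad |\nabla_yg_j(x,y)-\nabla_yg_j(x,y')|\le|y-y'|^\alpha .
$$

**(C3)** The problem is *tame*: $X$, $Y$ and the graphs of the $g_j$ are definable in one o-minimal expansion of the real field.

The bounds in (C2) are a normalization. Any finite bounds are reduced to 1 by an affine change of $y$ and by dividing all functions by a common constant, which rescales $\epsilon$. Neither convexity in $y$ nor smoothness in $x$ is required.

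Semialgebraic sets are definable in every o-minimal expansion. There is also one expansion that contains $\exp$, $\log$ and all restricted analytic functions (van den Dries and Miller, 1994). A *tame family* is a set of problems indexed by finitely many real parameters, with data definable jointly in the variables and the parameters. Polynomial problems on polytopes satisfy (C3) and, after scaling, (C2) with $\alpha=1$. Those of a given size and degree form one tame family.

**Definition:** An *$\epsilon$-solution* is a point of $X\times Y$ with $f\le f^*+\epsilon$ and $g_j\le\epsilon$ for $j\ge1$.

Throughout, $0<\epsilon\le1/2$, and the following constants are used:

$$
D=d+m+2,\quad K=2\sqrt D,\quad \delta=\frac\epsilon2,\quad \rho=\frac6{\delta^2},\quad \eta=\frac{\epsilon}{100\sqrt D},\quad r=\eta^{1/(1+\alpha)}.
$$

Note that $D\ge3$ and $r^2\le\eta\le r\le1/2$.

## 3 Motivating Example

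Consider the bilinear problem

$$
\min\ x_1-x_2\quad\text{s.t.}\quad x_1y=1,\quad x_2y=1,\quad x\in[0,2]^2,\quad y\in[1,2].
$$

Every feasible point has value 0. With multipliers $(-t,t)$, the Lagrange function is $(x_1-x_2)(1-ty)$. At $y=y^k$ the unique optimal multipliers have $t=1/y^k$. The resulting cut is

$$
\min_x\ (x_1-x_2)(1-y/y^k)=-2|y-y^k|/y^k\le-|y-y^k| .
$$

For the sum of $d$ independent copies of the problem, the cut is at most $-\|y-y^k\|_1$. A lower bound of $-\epsilon$ therefore needs every $y\in[1,2]^d$ to be within $\epsilon$ of an iterate. So the relaxed dual of the GOP algorithm needs at least $(2\epsilon)^{-d}$ primal problems, although all hypotheses of its convergence theorem hold.

Now let $t$ follow the tangent to $1/y$ at $y^k$, so that $t=(2y^k-y)/(y^k)^2$. The Lagrange function becomes $(x_1-x_2)(1-y/y^k)^2$, and the error is of second order.

Multipliers that depend affinely on the variables are familiar from the reformulation-linearization technique (Sherali and Alameddine, 1992). The difficulty here is that, in general, optimal multipliers can jump, blow up or fail to exist. There may then be no tangent to follow.

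## 4 Duality Theory

For fixed $y$, the **Primal Problem (P)** is taken in the quadratic penalty form (see Bertsekas, 1982):

$$
p(y)=\min_{x\in X}F(x,y),\qquad F=f+\frac\rho2|u|^2,\qquad u_j(x,y)=\max\{g_j(x,y)-\delta,0\},\quad j\ge1.\tag{2}
$$

This is a convex program, and it is always feasible. Let $\Lambda$ be the unit simplex in $\mathbb R^{m+1}$, with coordinates $\lambda_0,\dots,\lambda_m$. Put

$$
W=Y\times\Lambda\times[-1,2]\subset\mathbb R^D .
$$

To each $(x,y)\in X\times Y$ is attached the point

$$
w(x,y)=\Big(y,\ \frac{(1,\rho u(x,y))}{1+\rho\|u(x,y)\|_1},\ \min\{F(x,y),2\}\Big)\in W .
$$

For $w=(y,\lambda,q)\in W$, the Lagrange function is

$$
L(x,w)=\lambda_0\big(f(x,y)-q\big)+\sum_{j=1}^m\lambda_j\big(g_j(x,y)-\delta\big).\tag{3}
$$

Its gradient in $w$ is denoted by $a(x,w)$. For fixed $w\in W$, the convex program $\min_{x\in X}L(x,w)$ is called the **Inner Relaxed Dual (IRD)** problem.

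**Property 1:** *Assume (C1) and (C2), and fix $y\in Y$.*

*(i) The point $w(\bar x,y)$ is the same for all minimizers $\bar x$ of (2). Call it $\bar w(y)$.*

*(ii) $L(x,\bar w(y))\ge0$ for all $x\in X$.*

*(iii) Let $\tau=\eta^2/(10^5D^3\rho)$. If $F(x,y)\le p(y)+\tau$, then $|w(x,y)-\bar w(y)|\le\eta/(36D)$.*

*(iv) If $F(x,y)<2$, then $g_j(x,y)<\epsilon$ for all $j\ge1$.*

**Proof:** See Appendix A.

**Definition:** The *multiplier graph* is $\Gamma=\{\bar w(y):y\in Y\}\subset W$.

**Remark:** The map $\bar w$ is bounded, but its variation can become arbitrarily steep as $\epsilon\to0$. No bound on its derivatives is used below.

## 5 Mathematical Properties

Conditions (C1) and (C2) are assumed in this section.

**Property 2:** *For all $x\in X$ and $w\in W$, $|a(x,w)|\le K$. If also $w'\in W$, $|z|\le r$ and $|w+z-w'|\le\eta$, then*

$$
|L(x,w')-L(x,w)-a(x,w)\cdot z|\le5K\eta.\tag{4}
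$$

**Proof:** See Appendix A.

For the rest of the section, fix a point $w\in W$ within $\eta/(36D)$ of $\Gamma$. For $\beta>0$, let $S_\beta$ be the set of $z\in\mathbb R^D$ such that

$$
|z|\le r,\qquad \operatorname{dist}(w\pm z,W)\le\eta,\qquad |a(x,w)\cdot z|\le L(x,w)+\beta K\eta\quad\forall x\in X.\tag{5}
$$

Here and below, a condition containing $\pm$ is required for both signs. The set $S_\beta$ is convex and symmetric about the origin. It is an analogue of the Macbeath regions used in polytope approximation (see Arya *et al*, 2017).

**Property 3:** *(i) $S_5$ contains the ball of radius $\eta$ about the origin.*

*(ii) $S_5$ contains every $z$ such that $|z|\le r$ and $\operatorname{dist}(w\pm z,\Gamma)\le\eta$.*

**Proof:** By Property 2, $L(x,\cdot)$ is $K$-Lipschitz on $W$. With Property 1(ii), this gives $L(x,w)\ge-K\eta$. For $|z|\le\eta$ we have $|a(x,w)\cdot z|\le K\eta$, and (i) follows.

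For (ii), take $w^\pm\in\Gamma$ within $\eta$ of $w\pm z$. Then (4) gives

$$
L(x,w)\pm a(x,w)\cdot z\ge L(x,w^\pm)-5K\eta\ge-5K\eta.\qquad\square
$$

**Remark:** Part (ii) replaces the tangent of section 3. Wherever $\Gamma$ nearly contains a segment centred at $w$, the set $S_5$ contains that direction, however steep it is over the $y$ space.

**Property 4:** *Given $z\in\mathbb R^D$, at most two **(IRD)** problems, solved to accuracy $K\eta$, suffice to do one of the following:*

*(a) certify that $z\in S_{16}$; or*

*(b) produce $c\in\mathbb R^D$ such that $|c\cdot z|>1$ and $|c\cdot z'|\le1$ for all $z'\in S_5$.*

**Proof:** See Appendix A.

The next construction applies the determinant exchange of Awerbuch and Kleinberg (2008) to the inequalities that describe $S_5$.

**Property 5:** *With at most $2D\big(1+D\log_2(r/\eta)\big)$ **(IRD)** problems, one can compute a basis $b_1,\dots,b_D$ of $\mathbb R^D$ such that the polytope $Q=\operatorname{conv}\{\pm b_i/2\}$ satisfies*

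$$
\frac1{2D}S_5\subset Q\subset S_{16}.\tag{6}
$$

**Proof:** Maintain an invertible matrix $C$ whose rows satisfy $|c_i\cdot z|\le1$ on $S_5$, starting from $C=I/r$. Let $b_i$ be the columns of $C^{-1}$. Apply Property 4 to $b_1/2,\dots,b_D/2$. If outcome (b) occurs for some $b_i/2$, replace the row $c_i$ by $c$ and repeat.

A replacement multiplies $|\det C|$ by $|c\cdot b_i|>2$. By Property 3(i), every row has norm at most $1/\eta$, so $|\det C|\le\eta^{-D}$. Hence there are at most $D\log_2(r/\eta)$ replacements.

At the end every $b_i/2$ lies in $S_{16}$, so $Q\subset S_{16}$. Any $z\in S_5$ equals $\sum_i(c_i\cdot z)b_i$ with $|c_i\cdot z|\le1$, so $z/(2D)\in Q$. $\square$

**Definition:** Let $P\subset\mathbb R^{d+1}$ be the image of $w+Q$ under the projection $(y,\lambda,q)\mapsto(y,q)$. The *excluded region* of $w$ is

$$
R=\{(y,\mu):\ (y,q)\in\operatorname{int}P\ \text{ for some } q\ge\mu\}.
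$$

It is the interior of a polyhedron. The new cut is the condition $(y,\mu)\notin R$. Like a GOP cut, it bounds $\mu$ below by a concave piecewise linear function of $y$ on a polyhedral domain.

**Property 6:** *Let $(\hat y,q)\in P$ with $\hat y\in Y$. Then every feasible point $(x,y)$ of (1) with $|y-\hat y|\le\eta$ satisfies $f(x,y)>q-\epsilon$.*

**Proof:** There is $z\in S_{16}$ with $w+z=(\hat y,\lambda,q)$ for some $\lambda$. Since $W$ is a product, its nearest point to $w+z$ has the form $w'=(\hat y,\lambda',q')$. By (5), $|w+z-w'|\le\eta$, and in particular $q'\ge q-\eta$.

By (4) and (5), $L(x,w')\ge-21K\eta$. Changing $\hat y$ to $y$ changes $L$ by at most $\eta$. Hence

$$
L\big(x,(y,\lambda',q')\big)\ge-(21K+1)\eta>-\delta .
$$

Suppose that $f(x,y)\le q-\epsilon$. Then $f(x,y)-q'\le\eta-\epsilon\le-\delta$. By feasibility, also $g_j(x,y)-\delta\le-\delta$ for $j\ge1$. Since $\lambda'\in\Lambda$, it follows that $L(x,(y,\lambda',q'))\le-\delta$, a contradiction. $\square$

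## 6 The Lifted Primal-Relaxed Dual (LPRD) Algorithm

### 6.1 The algorithm

**STEP 0–** *Initialization:* Choose a compact set $Y_0\subset Y$ such that every point of $Y$ is within $\eta$ of $Y_0$. This may be $Y$ itself or a finite grid. Choose $y^1\in Y_0$, and set $k=1$ and $U=2$.

**STEP 1–** *Primal problem:* Find $x^k\in X$ with $F(x^k,y^k)\le p(y^k)+\tau$. Put $w^k=w(x^k,y^k)=(y^k,\lambda^k,q^k)$. If $q^k<U$, set $U=q^k$ and store $(x^k,y^k)$ as the incumbent.

**STEP 2–** *Construction of the cut:* Apply Property 5 at $w=w^k$, which Property 1(iii) permits. This gives $Q^k$, $P^k$ and $R^k$.

**STEP 3–** *Relaxed dual problem:* Let $(y^{k+1},\mu^{k+1})$ solve

$$
\min\ \mu\quad\text{s.t.}\quad y\in Y_0,\quad\mu\ge-1,\quad(y,\mu)\notin R^i,\quad i=1,\dots,k.\tag{7}
$$

**STEP 4–** *Convergence test:* If $\mu^{k+1}<U$, increase $k$ by one and go to Step 1. Otherwise stop. Return the incumbent if $U<2$, and report infeasibility if $U=2$.

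### 6.2 Remarks on the relaxed dual problem

1. The feasible set of (7) is closed and nonempty, so the minimum is attained. The values $\mu^k$ are nondecreasing, because the cuts accumulate.

2. Problem (7) involves neither $x$ nor the functions $g_j$. If $Y_0=Y$, the facets of the $R^i$ define a hyperplane arrangement in $\mathbb R^{d+1}$. For fixed $d$ it has polynomially many faces, and (7) reduces to one convex program in $d+1$ variables per face. If $Y_0$ is finite, (7) is solved by updating a table of lower bounds. This work is not included in the counts below.

3. Each cut acts only within distance $r$ of $y^k$. When $Y_0=Y$, one may also add constraints $\mu\ge\ell(y)+\epsilon$, where $\ell$ is any bounded lower semicontinuous function with $\ell(y)\le f(x,y)$ at all feasible points. The proofs of section 7 are unchanged.

## 7 ε-Global Optimality and Rate of Convergence

**Theorem 1: ($\epsilon$-global optimality)** *If (C1) and (C2) hold, the **LPRD** algorithm stops after $O(\epsilon^{-d})$ iterations. It returns an $\epsilon$-solution or correctly reports that (1) is infeasible.*

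**Proof:** Suppose that (1) has an optimal point $(x^*,y^*)$. Choose $\hat y\in Y_0$ within $\eta$ of $y^*$. By Property 6, $(\hat y,f^*+\epsilon)$ lies in no $R^i$. Hence $\mu^{k+1}\le f^*+\epsilon$ for all $k$. This also holds, trivially, if (1) is infeasible.

At termination, therefore, $U\le f^*+\epsilon$. If $U<2$, the incumbent has $f\le F=U$, and it is an $\epsilon$-solution by Property 1(iv). If $U=2$, then $f^*>1$, so (1) is infeasible.

By (6) and Property 3(i), $P^k$ contains the ball of radius $\eta/(2D)$ about $(y^k,q^k)$. Suppose that $l>k$ and $|y^l-y^k|<\eta/(2D)$. Then $(y^l,q^k)\in\operatorname{int}P^k$, so (7) forces $\mu^l>q^k\ge U$. The algorithm then stops before iteration $l$. Thus the points at which primal problems are solved are $\eta/(2D)$-separated in $[0,1]^d$, and there are $O(\epsilon^{-d})$ of them. $\square$

**Theorem 2: (Rate of convergence)** *If (C1), (C2) and (C3) hold, there is an integer $J$, independent of $\epsilon$, such that the **LPRD** algorithm stops after at most*

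$$
1+J\,(100\,d^2D^2)^d\left(\frac{100\sqrt D}{\epsilon}\right)^{d/(1+\alpha)}\tag{8}
$$

*iterations. Each iteration solves $O(D^2\log(D/\epsilon))$ convex programs in $x$. One value of $J$ serves for all problems in a tame family. In particular, for $\alpha=1$ the number of iterations is $O(\epsilon^{-d/2})$.*

**Proof:** The number of convex programs per iteration follows from Property 5. The proof of (8) has four parts.

*(a) Separation of the iterates.* Call an iteration *nonfinal* if the algorithm does not stop there. If iteration $l$ is nonfinal, then

$$
w^l-w^k\notin\operatorname{int}Q^k\qquad\text{for all }k<l.\tag{9}
$$

Indeed, otherwise $(y^l,q^l)\in\operatorname{int}P^k$. Since $(y^l,\mu^l)\notin R^k$, this gives $\mu^{l+1}\ge\mu^l>q^l\ge U$ at Step 4 of iteration $l$, and the algorithm stops.

*(b) Charts for $\Gamma$.* By Property 1(i), $\Gamma$ is described by a first-order formula in the data and in $\epsilon$. As $\epsilon$ and any parameters of the problem vary, the sets $\Gamma$ therefore form a definable family. Each is the graph of a definable map on $Y$, so it has dimension at most $d$.

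Map $[-1,2]^D$ into $(0,1)^D$ by a translation and a scaling by $1/4$, and apply Lemma 1 (Appendix B). This gives an integer $J$, common to the whole family, such that each $\Gamma$ is covered by the images of $J$ maps $\phi:(0,1)^d\to\Gamma$ of class $C^2$. The first and second partial derivatives of their components are bounded by 4. With $A=4d^2\sqrt D$, it follows that

$$
|\phi'(v)h|\le A\|h\|_\infty,\qquad|\phi(v+h)-\phi(v)-\phi'(v)h|\le A\|h\|_\infty^2.\tag{10}
$$

The first inequality holds for all $h$, and the second whenever $v,v+h\in(0,1)^d$.

*(c) Boxes.* Put

$$
T=4D,\qquad s=\frac r{3TA},\qquad s_0=\frac\eta{3TA}.
$$

Cover $(0,1)$ by the intervals of Lemma 2. Since $s/s_0=r/\eta\le1/r$ and $\ln(T/r)\le T/r$, their number is at most

$$
\frac{3TA+4T^2+6}{r}\le\frac{100\,d^2D^2}{r}.
$$

Their products cover $(0,1)^d$ by at most $(100d^2D^2/r)^d$ boxes. Assign to each iteration $k$ a chart $\phi$ and a box such that $\bar w(y^k)$ lies in the image of that box under $\phi$. The bound (8) follows if no two nonfinal iterations receive the same pair.

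*(d) One iterate per box.* Suppose that $k<l$ are nonfinal, and that $\bar w(y^k)=\phi(v)$ and $\bar w(y^l)=\phi(v')$ with $v,v'$ in one box. Let $h=v'-v$. Obtain $h'$ from $h$ by setting to zero the coordinates in which the side of the box is an end interval. By Lemma 2,

$$
\|h\|_\infty\le s,\qquad\|h-h'\|_\infty\le s_0,\qquad v\pm Th'\in(0,1)^d .
$$

Put $z=T(w^l-w^k)$ and $w^\pm=\phi(v\pm Th')\in\Gamma$. The errors $e^k=w^k-\phi(v)$ and $e^l=w^l-\phi(v')$ have norm at most $\eta/(9T)$, by Property 1(iii). Now

$$
\begin{aligned}
w^k\pm z-w^\pm={}&e^k\pm T(e^l-e^k)\pm T\phi'(v)(h-h')\\
&\pm T\big[\phi(v')-\phi(v)-\phi'(v)h\big]\\
&-\big[\phi(v\pm Th')-\phi(v)\mp T\phi'(v)h'\big].
\end{aligned}
$$

By (10) and $r^2\le\eta$, the norm of the right side is at most

$$
\frac{(2T+1)\eta}{9T}+TAs_0+2AT^2s^2\le\frac\eta3+\frac\eta3+\frac{2r^2}{9A}\le\eta .
$$

Also $|z|\le TAs+2\eta/9\le r$. By Property 3(ii), $z$ lies in the set $S_5$ of the point $w^k$. By (6),

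$$
w^l-w^k=\frac z{4D}\in\frac12Q^k\subset\operatorname{int}Q^k .
$$

This contradicts (9). $\square$

**Remark:** The algorithm uses only $\alpha$ and the scaling in (C2). It needs neither $J$ nor a definable description of the data. The dimension $n$ enters (8) only through $J$, for which no explicit bound is claimed.

The next result gives exact feasibility under the multiplier hypothesis of Floudas and Visweswaran (1990). By compactness of $Y$, their local bounds imply the bound $M$ used here.

**Corollary 1:** *Assume (C1)–(C3). Suppose that, for every $y\in Y$, the problem $V(y)=\min\{f(x,y):g_j(x,y)\le0\ (j\ge1),\ x\in X\}$ is feasible and has an optimal multiplier vector of $\ell_1$-norm at most $M$. Then an exactly feasible point with $f\le f^*+\epsilon$ can be found in $O\big(((M+1)/\epsilon)^{d/(1+\alpha)}\big)$ iterations, with one exact solution of this problem after each run of the algorithm. The value of $M$ need not be known.*

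**Proof:** Run the algorithm with tolerances $\epsilon'=\epsilon,\epsilon/2,\epsilon/4,\dots$ Each run returns a point $(\hat x,\hat y)$ and a value $U$ with $f(\hat x,\hat y)\le U\le f^*+\epsilon'$. Compute $V(\hat y)$ and a minimizer, and stop if $V(\hat y)\le U-\epsilon'+\epsilon$. That minimizer then gives the required point.

The multiplier gives $V(\hat y)\le f(\hat x,\hat y)+M\epsilon'$. So the test is passed as soon as $(M+1)\epsilon'\le\epsilon$. Summing (8) over the runs gives the bound. $\square$

**Corollary 2:** *Assume (C1)–(C3). Then an $\epsilon$-solution, or a proof of infeasibility, can be found with $O\big(\epsilon^{-d/(1+\alpha)}\log^2(1/\epsilon)\big)$ evaluations of the $g_j$, their subgradients in $x$ and their gradients in $y$.*

**Proof:** The center of gravity method minimizes a continuous convex function with oscillation $H$ on $X$, to accuracy $t$, with $O(n\log(2+H/t))$ evaluations (Nemirovski and Yudin, 1983). For **(P)** and **(IRD)**, the ratio $H/t$ is bounded by a polynomial in $1/\epsilon$. Now apply Theorem 2. $\square$

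## 8 Optimality of the Exponent

Both results of this section concern deterministic algorithms that learn the objective only through queries. The proof of the first is a biconvex version of the hidden bump argument of Nemirovski and Yudin (1983).

### 8.1 Tame problems

**Theorem 3:** *Let $d\ge1$ and $\alpha\in(0,1]$. There is a tame family of biconvex problems satisfying (C1) and (C2), with $m=0$ and $X=Y=[0,1]^d$, that has the following property. Every deterministic algorithm that finds $\epsilon$-solutions for the whole family must, on some member, query $\Omega(\epsilon^{-d/(1+\alpha)})$ values of $y$. This holds even if a query reveals the entire functions $f(\cdot,y)$ and $\nabla_yf(\cdot,y)$.*

**Proof:** Let $\psi(z)=\max\{1-|z|^2,0\}^3$ on $\mathbb R^{2d}$. This function is $C^2$, and its Hessian has norm at most 6. The family consists of $f_0=c|x-y|^{1+\alpha}$ and the functions

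$$
f_{e,t}=f_0-\frac{c\alpha}{12}\,t^{1+\alpha}\,\psi\Big(\frac{x-e}t,\frac{y-e}t\Big),\qquad e\in[0,1]^d,\quad0<t\le1 .
$$

It is definable using $\exp$, and it is semialgebraic for rational $\alpha$.

On the support of the bump, $|x-y|\le2t$. There, for $x\ne y$, the Hessian of $f_0$ in either block of variables is at least $c\alpha(2t)^{\alpha-1}I\succeq\frac12c\alpha t^{\alpha-1}I$. The Hessian of the bump has norm at most $\frac12c\alpha t^{\alpha-1}$. As $f_{e,t}$ is $C^1$, it is convex in $x$ and convex in $y$.

The gradient of the bump has size $O(ct^\alpha)$ and Lipschitz constant $O(ct^{\alpha-1})$. It is thus $\alpha$-Hölder with constant $O(c)$. So (C2) holds for the whole family when $c=c(d)>0$ is small.

For small $\epsilon$, choose $t$ with $c\alpha t^{1+\alpha}/12=2\epsilon$. Then $f_{e,t}(e,e)=-2\epsilon$. A grid of spacing $2t$ gives at least $(2t)^{-d}$ centres $e$ whose open balls of radius $t$ are disjoint.

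Run the algorithm on $f_0$. If it makes fewer than $(2t)^{-d}-1$ queries, one ball contains neither a queried $y$ nor the returned $y$. On the corresponding $f_{e,t}$ the algorithm behaves identically and returns a point of nonnegative value. That point is not an $\epsilon$-solution. $\square$

Each convex program in the **LPRD** algorithm uses a single value of $y$. Its numbers of convex programs and of evaluations are therefore optimal up to logarithmic factors.

### 8.2 Problems that are not tame

Let the constraints be known, and let the objective be an unknown convex function $f:\mathbb R^n\to\mathbb R$ of $x$ alone. In a *convex query*, the algorithm chooses a proper lower semicontinuous convex function $\chi$ with domain in $X$. It receives:

- some minimizer $\bar x$ of $f+\chi$, together with $f(\bar x)$;
- some $\nu\in\partial f(\bar x)$ such that $\bar x$ also minimizes $\nu\cdot x+\chi(x)$.

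The algorithm must be correct for all valid answers. These queries cover the problems **(P)** and **(IRD)**, as well as pointwise evaluation.

**Theorem 4:** *For every $d\ge1$ and $\gamma>0$, there are $n$, $m$, semialgebraic sets $X,Y$ and bilinear constraints with the following property. Every deterministic algorithm that finds $\epsilon$-solutions for all convex objectives $f(x)$ with $|f|\le1$ on $X$ needs $\Omega(\epsilon^{-d+\gamma})$ convex queries.*

**Proof:** Take $\ell,B,\theta,\Sigma,\xi,\zeta$ from Lemma 3. For a sequence $\omega\in\Sigma$, put $t(\omega)=\sum_i\omega_iB^{-i}$. The map $t$ is continuous and onto $[0,1]$.

Let $Y=[0,1]^d$. The $x$ variables are vectors $x_1,\dots,x_d,z_1,\dots,z_d$, each in the ball of radius $2\sqrt\ell$ in $\mathbb R^{2B}$. The constraints are $z_i=y_ix_i$. For nonempty compact $E\subset\Sigma^d$, define

$$
f_E(x,z)=\max_{(\omega^1,\dots,\omega^d)\in E}\ \sum_{i=1}^d\xi(\omega^i)\cdot\big(z_i-t(\omega^i)x_i\big).
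$$

These functions are convex and uniformly bounded on $X$. The normalization (C2) only rescales $\epsilon$, so it is omitted.

Let $f=f_{\Sigma^d}$. Choosing $t(\omega^i)=y_i$ shows that $f\ge-C_1\epsilon$ at every point that violates the constraints by at most $\epsilon$. Here $C_1=2d\sqrt{2B\ell}$.

Divide $\Sigma^d$ into $B^{kd}$ cells by fixing the first $k\ge1$ digits of every $\omega^i$. Given a cell, let $E$ be its complement, which is compact. Choose $\bar\omega$ in the cell so that each $t(\bar\omega^i)$ is the midpoint of the corresponding interval of length $B^{-k}$. Consider the feasible point

$$
y_i=t(\bar\omega^i),\qquad x_i=\zeta(\bar\omega^i),\qquad z_i=y_ix_i .
$$

At this point the $i$th term in $f_E$ equals $\big(t(\bar\omega^i)-t(\omega^i)\big)\,\xi(\omega^i)\cdot\zeta(\bar\omega^i)$. By Lemma 3, every such term is nonpositive. For $\omega\in E$, some $\omega^i$ differs from $\bar\omega^i$ within the first $k$ digits, and that term is at most $-(B^{-k}/2)(\theta^{2k}/2)$. So the optimal value for $f_E$ is at most $-(\theta^2/B)^k/4$.

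For small $\epsilon$, take the largest $k$ with $(\theta^2/B)^k/4>(C_1+1)\epsilon$. Write $\theta^2=B^{-\kappa}$, so that $\kappa=2\log_2(12\ell)/\ell$. The number of cells is then $\Omega(\epsilon^{-d/(1+\kappa)})$. Fix $\ell$ so large that $d/(1+\kappa)\ge d-\gamma$.

Now run the algorithm on $f$. By Carathéodory's theorem, each returned subgradient is a convex combination of the gradients of at most $n+1$ active linear pieces. Mark their cells. Mark also the cell of one piece that is active at the output point.

Suppose that some cell is unmarked, and let $E$ be its complement. At each returned minimizer, $f_E$ has the same value as $f$ and has the returned $\nu$ as a subgradient. Hence every answer is also valid for $f_E$. The algorithm then gives the same output for $f_E$, with value at least $-C_1\epsilon$. This exceeds the optimal value for $f_E$ by more than $\epsilon$, a contradiction. So at least $(B^{kd}-1)/(n+1)$ queries are made. $\square$

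These problems are biconvex and satisfy (C1) and (C2) with $\alpha=1$. Thus (C3) cannot be removed from Theorem 2, and no exponent below that of Theorem 1 holds for all $n$ and $m$.

## 9 Conclusions

For tame problems that are convex in $x$ and have Lipschitz gradients in $y$, finite $\epsilon$-convergence of the primal-relaxed dual approach has been sharpened to $O(\epsilon^{-d/2})$ iterations, by means of a new type of cut. No multiplier hypothesis is needed for $\epsilon$-feasible solutions, and bounded multipliers give exactly feasible ones. The exponent is optimal for deterministic oracle algorithms, and it fails if either tameness or the Lipschitz condition on the gradients is dropped.

The results count iterations, convex programs and function evaluations. It remains open whether the relaxed dual problems can be solved with total arithmetic work of the same order. No computational tests are reported.

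## Appendix A

**Proof of Property 1:** Suppress $y$, and let $\bar x$ minimize $F$.

*(i) and (iii).* Each $u_j$ is convex and nonnegative. Hence, for any $x\in X$,

$$
p\le F\Big(\frac{x+\bar x}2\Big)\le\frac{F(x)+p}2-\frac\rho8|u(x)-u(\bar x)|^2 .
$$

So $|u(x)-u(\bar x)|^2\le4(F(x)-p)/\rho$, which proves (i).

If $F(x)\le p+\tau$, then $\rho\|u(x)-u(\bar x)\|_1\le2\sqrt{m\rho\tau}$. The map $b\mapsto b/\|b\|_1$ is 2-Lipschitz in the $\ell_1$-norm on $\{\|b\|_1\ge1\}$. Therefore

$$
|w(x,y)-\bar w(y)|\le4\sqrt{m\rho\tau}+\tau\le\frac\eta{72D}+\frac\eta{72D}.
$$

*(ii).* Write $g=(g_1,\dots,g_m)$. For $x\in X$ and $t\in[0,1]$, convexity gives

$$
p\le(1-t)f(\bar x)+tf(x)+\frac\rho2\sum_{j=1}^m\max\big\{(1-t)g_j(\bar x)+tg_j(x)-\delta,\,0\big\}^2 .
$$

Equality holds at $t=0$, so the derivative of the right side is nonnegative there. With $\nu=\rho u(\bar x)$, this reads

$$
f(x)-f(\bar x)+\nu\cdot\big(g(x)-g(\bar x)\big)\ge0 .
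$$

Consequently

$$
f(x)+\sum_{j=1}^m\nu_j\big(g_j(x)-\delta\big)\ge f(\bar x)+\rho|u(\bar x)|^2\ge p\ge\min\{p,2\}.
$$

Dividing by $1+\|\nu\|_1$ proves (ii).

*(iv).* Since $f\ge-1$, the inequality $F<2$ gives $\rho u_j^2/2<3$. Hence $u_j<\delta$ and $g_j<\epsilon$. $\square$

**Proof of Property 2:** The gradient is

$$
a(x,w)=\Big(\sum_{j=0}^m\lambda_j\nabla_yg_j;\ \ f-q,\ g_1-\delta,\dots,g_m-\delta;\ \ -\lambda_0\Big).
$$

Thus $|a|^2\le1+9+4m+1\le4D=K^2$.

Write $w'-w=(\Delta y,\Delta\lambda,\Delta q)$ and $\Delta g_j=g_j(x,y+\Delta y)-g_j(x,y)$. Then

$$
L(x,w')-L(x,w)-a\cdot(w'-w)=\sum_{j=0}^m\lambda_j\big(\Delta g_j-\nabla_yg_j\cdot\Delta y\big)+\sum_{j=0}^m\Delta\lambda_j\Delta g_j-\Delta\lambda_0\Delta q .
$$

We have $|w'-w|\le2r\le1$. By (C2), the absolute value of the right side is at most

$$
|\Delta y|^{1+\alpha}+\sqrt{m+1}\,|\Delta\lambda||\Delta y|+|\Delta\lambda_0||\Delta q|\le\frac{3+\sqrt D}2\,|w'-w|^{1+\alpha}\le K(2r)^{1+\alpha}\le4K\eta .
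$$

Replacing $w'-w$ by $z$ in the linear term adds an error of at most $K\eta$. $\square$

**Proof of Property 4:** The three conditions in (5) are examined in turn.

(1) If $|z|>r$, take $c=z/(r|z|)$.

(2) For $\sigma=\pm1$, let $\pi^\sigma$ be the nearest point of $W$ to $w+\sigma z$. Suppose that $|w+\sigma z-\pi^\sigma|>\eta$ for some $\sigma$. Let $e$ be the unit vector along $w+\sigma z-\pi^\sigma$, and put $\kappa=\eta+e\cdot(\pi^\sigma-w)$.

Every $w'\in W$ satisfies $e\cdot(w'-\pi^\sigma)\le0$. Hence $\kappa\ge\eta$. For the same reason, every $z'\in S_5$ satisfies $e\cdot(w\pm z'-\pi^\sigma)\le\eta$, that is, $|e\cdot z'|\le\kappa$. On the other hand, $\sigma e\cdot z>\kappa$. Take $c=e/\kappa$.

(3) Otherwise, for each $\sigma$ let $x^\sigma$ minimize $L(\cdot,\pi^\sigma)$ over $X$ to accuracy $K\eta$. Suppose that, for some $\sigma$,

$$
|a(x^\sigma,w)\cdot z|>L(x^\sigma,w)+5K\eta .
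$$

The right side is positive, since $L(x,w)\ge-K\eta$ by the proof of Property 3. Take $c$ to be $a(x^\sigma,w)$ divided by the right side.

If this happens for neither sign, two applications of (4) give, for all $x\in X$ and both $\sigma$,

$$
\begin{aligned}
L(x,w)+\sigma a(x,w)\cdot z&\ge L(x,\pi^\sigma)-5K\eta\ \ge\ L(x^\sigma,\pi^\sigma)-6K\eta\\
&\ge L(x^\sigma,w)+\sigma a(x^\sigma,w)\cdot z-11K\eta\ \ge\ -16K\eta .
\end{aligned}
$$

Hence $z\in S_{16}$. $\square$

## Appendix B

The first lemma is the $C^2$ case of Corollary 5.2 of Pila and Wilkie (2006). See also Binyamini and Novikov (2021) and Bhardwaj and van den Dries (2022). Dummy arguments are added to the maps when a set has dimension less than $d$.

**Lemma 1:** *Let $(Z_t)$ be a family of nonempty subsets of $(0,1)^D$, each of dimension at most $d$, that is definable in an o-minimal expansion of the real field. There is an integer $J$ such that every $Z_t$ is the union of the images of $J$ maps $(0,1)^d\to Z_t$ of class $C^2$, whose components have all partial derivatives of order at most two bounded by 1 in absolute value.*

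**Lemma 2:** *Let $0<s_0\le s<1/2$ and $T\ge1$. Then $(0,1)$ is covered by at most $1/s+4T\ln(Ts/s_0)+6$ subintervals. Two of them are the end intervals $(0,s_0)$ and $(1-s_0,1)$. Any two points $v,v'$ of one of the other intervals satisfy*

$$
|v-v'|\le s\qquad\text{and}\qquad T|v-v'|<\min\{v,1-v\}.
$$

**Proof:** Put $t_0=s_0$ and $t_{i+1}=t_i+\min\{s,t_i/T\}$. Use the end intervals, the nonempty sets $[t_i,t_{i+1})\cap(0,1/2]$, and the reflections of these sets in $1/2$. The two inequalities are immediate.

While $t_i<Ts$, we have $t_i=s_0(1+1/T)^i$. So there are at most $1+2T\ln(Ts/s_0)$ such steps. At most $1+1/(2s)$ further steps start in $(0,1/2]$. Adding one end interval and doubling gives the bound. $\square$

The last lemma uses the standard binary tree representation of the comparison of two integers. It reuses the same coordinates at different scales, in the spirit of Assouad (1983).

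**Lemma 3:** *Let $\ell\ge1$, $B=2^\ell$ and $\theta=1/(12\ell)$. Let $\Sigma$ be the compact space of sequences $(\omega_1,\omega_2,\dots)$ with digits in $\{0,\dots,B-1\}$. There are continuous maps $\xi,\zeta:\Sigma\to\mathbb R^{2B}$, of norm at most $2\sqrt\ell$, with the following property. If $\omega$ and $\omega'$ first differ in position $k+1$, then*

$$
\operatorname{sign}(\omega_{k+1}-\omega'_{k+1})\ \xi(\omega)\cdot\zeta(\omega')\ge\theta^{2k}/2 .
$$

**Proof:** Index the unit vectors $e$ of $\mathbb R^{2B-2}$ by the nonempty binary words of length at most $\ell$. For a digit $b$ with binary expansion $b_1\dots b_\ell$, put

$$
u_b=\sum_{i=1}^\ell(2b_i-1)\,e_{b_1\dots b_i},\qquad v_b=\sum_{i=1}^\ell e_{b_1\dots b_{i-1}(1-b_i)} .
$$

Both vectors have norm $\sqrt\ell$. Only the first differing bit contributes to $u_b\cdot v_{b'}$, so this product equals $\operatorname{sign}(b-b')$.

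Define vectors $\xi_\sigma,\zeta_\sigma\in\mathbb R^{2B}$ for finite digit strings $\sigma$, starting from zero at the empty string. Given $\sigma$ of length $j$, choose a linear isometry $E_\sigma:\mathbb R^{2B-2}\to\mathbb R^{2B}$ whose range is orthogonal to $\xi_\sigma$ and $\zeta_\sigma$. Set

$$
\xi_{\sigma b}=\xi_\sigma+\theta^jE_\sigma u_b,\qquad\zeta_{\sigma b}=\zeta_\sigma+\theta^jE_\sigma v_b .
$$

By induction, $\xi_\sigma\cdot\zeta_\sigma=0$. Let $\xi(\omega)$ and $\zeta(\omega)$ be the limits along the prefixes of $\omega$. The convergence is uniform, so both maps are continuous. Their norms are at most $\sqrt\ell/(1-\theta)\le2\sqrt\ell$.

Let $\sigma$ be the common prefix of $\omega$ and $\omega'$, of length $k$. Denote the increments at level $j$ by $\Delta\xi_j,\Delta\zeta_j$ along $\omega$, and by $\Delta\xi'_j,\Delta\zeta'_j$ along $\omega'$. Each has norm $\theta^j\sqrt\ell$. For $i,j\ge k$, the choice of the isometries gives

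$$
\xi_\sigma\cdot\Delta\zeta'_j=-\sum_{k\le i<j}\Delta\xi'_i\cdot\Delta\zeta'_j,\qquad
\Delta\xi_i\cdot\zeta_\sigma=-\sum_{k\le j<i}\Delta\xi_i\cdot\Delta\zeta_j .
$$

Therefore

$$
\xi(\omega)\cdot\zeta(\omega')=\sum_{i,j\ge k}\Delta\xi_i\cdot\Delta\zeta'_j-\sum_{k\le i<j}\Delta\xi'_i\cdot\Delta\zeta'_j-\sum_{k\le j<i}\Delta\xi_i\cdot\Delta\zeta_j .
$$

The term with $i=j=k$ equals $\theta^{2k}\operatorname{sign}(\omega_{k+1}-\omega'_{k+1})$. Every other pair $(i,j)$ occurs at most twice, each time with absolute value at most $\ell\theta^{i+j}$. These terms contribute at most

$$
2\ell\theta^{2k}\big((1-\theta)^{-2}-1\big)\le6\ell\theta^{2k+1}=\theta^{2k}/2
$$

in absolute value. $\square$
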